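\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Absolute abstraction from optimal learning:\\ a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been proposed that the internal representation of a deep learning
machine trained on ever broader data approaches a data-independent
distribution, the Hierarchical Feature Model (HFM). The theoretical support for
this proposal is a renormalisation group whose rules are postulated. Here we
derive the limit from a training objective. We study layers of $n$ binary
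units, each of which absorbs a new feature of the data and is scored on how well
its input can be reconstructed. The data may be any stationary process whose
components have positive entropy. The loss may be the error probability or any
power smaller than one of the decoder's surprise. We determine the smallest
achievable loss to leading order and prove that every network attaining it has
the same limiting representation: the HFM at its critical point. This holds in
every deep layer for ergodic data, and at every fixed point for general data.
Under a non-arithmeticity condition, fixed points converge to Zipf's law in
total variation. On ergodic data, greedy layer-wise training attains the optimal
error from any initial condition. When the features are fair bits, the critical
HFM is exactly the unique optimum at every finite width.
\end{abstract}

\bigskip

Orientale Caputo, Seiffert, Frausin and Marsili~\cite{source} have argued that
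the distribution of the internal states of a learning machine ceases to depend
on the data when the machine is deep and the data are broad. They describe this
process by a renormalisation group (RG) whose fixed point is a marginal of the
Hierarchical Feature Model (HFM)~\cite{xie}, and they observe a drift towards
the HFM in trained networks.

That RG is prescribed in advance. New features are fair bits, they come already
arranged in a hierarchy, and a rule returns part of the probability to a
featureless state. Neither a loss function nor the statistics of the data
enters. The central question is therefore left open: \emph{does learning itself
force a universal representation, whatever the data are?}

We answer this question for the architecture that underlies the RG, in which
each new layer takes in one new feature. We drop all the rules and let each
layer be an arbitrary, possibly stochastic, map. We ask only that its
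reconstruction loss be close to the smallest possible at the given width. There
are four results.
\begin{enumerate}
\item For fair bits, the smallest sustainable error probability with $n$ units
is exactly $1/(n+2)$. Every network that attains it converges to the HFM at the
critical point $g_c=\ln 2$ (Theorem~\ref{th:bits}).
\item For every ergodic source of positive entropy and a wide class of losses,
near-optimality forces all deep layers towards the same critical HFM
(Theorem~\ref{th:main}).
\item At fixed points this extends to unions of different domains. Under a
renewal condition, which holds for generic Markov chains and their mixtures, the
representation converges to Zipf's law in total variation
(Theorem~\ref{th:zipf}).
\item Training one layer at a time defines an RG that reaches this limit from
any initial representation (Theorem~\ref{th:greedy}).
\end{enumerate}
The hierarchy of features, their maximal randomness given the level of detail,
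and the principle of maximal relevance thus become consequences of optimal
learning.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:frame} sets up
the problem. Section~\ref{sec:res} states the theorems and explains the
mechanism behind them. Section~\ref{sec:end} discusses their scope. The longer
proofs are in the Appendix.

\section{Literature review}
\label{sec:lit}

Power laws in the frequencies of hidden states have been observed in Boltzmann
machines, auto-encoders and classifiers~\cite{song,rule,lee}. The main
explanation is the principle of maximal relevance, according to which the coding
cost $-\log p(\bs)$ should be as broadly distributed as
possible~\cite{cubero,duranthon}. The HFM was built to satisfy it~\cite{xie}.
Duranthon, Marsili and Xie~\cite{duranthon} bound the information on the
extracted features from below by the relevance, and treat its maximisation by
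training as a hypothesis. Lee and Jo~\cite{lee} obtain power laws by maximising
the relevance among representations of a given accuracy. Our theorems show, in
the setting below, that accuracy alone leaves no other choice.

Zipf's law also arises when the data depend on a broadly distributed latent
variable~\cite{schwab,aitchison}. In that case the spread of coding costs is
inherited from the data. For ergodic data the coding cost of a long block is
concentrated, so the spread that we find is produced by the network. The
dynamics of our optimal networks is related to random typing~\cite{miller}, to
multiplicative processes with resets~\cite{manrubia} and to sample-space
reducing processes~\cite{ssr}. Those works start from a given dynamics. The
main task here is to prove that every near-optimal network has such a dynamics.

The Platonic Representation Hypothesis~\cite{huh} concerns the agreement between
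representations learned by different networks. It has been proved for a class
of deep linear networks trained on views of common data~\cite{ziyin}. As
in~\cite{source}, we study a different object, the distribution of hidden
states, and we compare networks whose data are unrelated.

Several of our tools are borrowed. A single step of our greedy RG is the optimal
code with errors of Kostina, Polyanskiy and Verd\'u~\cite{kpv}, and we study its
iteration. Filling a register until it overflows is the idea of
variable-to-fixed length coding~\cite{tunstall}. Inequality~(\ref{eq:ft}) is an
integral fluctuation relation of the kind used in stochastic
thermodynamics~\cite{seifert}. The comparison between rank and coding cost in
Lemma~\ref{lem:dbar} is standard in one-to-one coding~\cite{alon}.

\section{The framework}
\label{sec:frame}

We write $\log$ for the logarithm in base $2$ and $\TV$ for the total variation
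distance.

\paragraph*{Data} The features form a stationary process
$(X_t)_{t\in\mathbb Z}$ with values in a finite set $A$. Let
\[
\xi_t=-\log \Prob(X_t\mid X_{<t}),\qquad I_k=\xi_1+\dots+\xi_k,\qquad
v=\lim_{k\to\infty}I_k/k .
\]
The entropy rate is $\sigma=\Ex\xi_t=\Ex v$. If the process is ergodic, then
$v=\sigma$. A non-ergodic process describes a union of domains, and $v$ is the
entropy rate of the domain to which the data point belongs. Throughout we assume
that $v>0$ almost surely, so that the data keep getting broader. The case of
independent fair bits is the one considered in~\cite{source}.

\paragraph*{Networks} A network of width $n$ and depth $T\le\infty$ has states
$S_t\in\{0,1\}^n$. The initial state $S_0$ is drawn from an arbitrary
distribution that may depend on $X_{\le0}$. Layer $t\geq1$ receives the input
$Z_t=(S_{t-1},X_t)$ and draws $S_t$ from an arbitrary kernel $f_t(\cdot|Z_t)$,
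using fresh randomness. The \emph{representation} $p_t$ is the distribution of
$S_t$. Its coding cost and entropy are
\[
E_t=-\log p_t(S_t),\qquad H_t=\Ex E_t .
\]
Each layer has a decoder $q_t(\cdot|S_t)$, which is a probability distribution
over inputs. A network is \emph{stationary} if $T=\infty$ and if $f_t$, $q_t$
and the law of $(S_t,X_t,X_{t-1},\dots)$ do not depend on $t$. This is the
notion of a fixed point that is appropriate for dependent features.

\paragraph*{Losses} The surprise of the decoder is $D_t=-\log q_t(Z_t|S_t)$, and
the loss of layer $t$ is $\Ex\ell(D_t)$. The function
$\ell:[0,\infty]\to[0,\infty]$ is non-decreasing, vanishes at $0$, and is
positive and finite on $(0,\infty)$. We assume that
\begin{equation}
\label{eq:loss}
\ell(d)/d^{\gamma}\ \text{ is non-increasing on $[d_0,\infty)$, for some
$\gamma\in[0,1)$ and $d_0>0$.}
\end{equation}
The choice $\ell(d)=\mathbf 1\{d>0\}$ gives the probability of a reconstruction
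error. The choices $\ell(d)=d^\gamma$ approach the cross-entropy as
$\gamma\to1$. We normalise the loss as
\[
\Lambda_t=\frac{n}{\ell(n)}\,\Ex\ell(D_t).
\]

\paragraph*{Comparing representations with the HFM} The loss does not depend on
the names of the states, so a gauge must be fixed. We rank the states by
decreasing probability and give the state of rank $r$ the label $\bs$ with
$r-1=\sum_i s_i2^{i-1}$. Its \emph{level of detail}
$m_\bs=\max\{i:s_i=1\}$, with $m_\bzero=0$, is then $\lceil\log r\rceil$. The
HFM gives $\bs$ a weight proportional to $e^{-gm_\bs}$. We write $h_n$ for the
HFM at $g=g_c$ and $z_n$ for Zipf's law:
\[
h_n(\bs)=\frac{2^{1-m_\bs}}{n+2},\qquad
z_n(r)=\frac{1/r}{\sum_{k\le 2^n}1/k}.
\]
Under $h_n$ each level $1,\dots,n$ has probability $1/(n+2)$.

Let $\bar d(p,p')$ be the smallest expected fraction of units in which a sample
of $p$ and a sample of $p'$ differ, over all couplings.\footnote{The
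Kullback--Leibler divergence per unit, used in~\cite{source} with a smaller
gauge group, would be too weak here. Every ranked distribution satisfies
$D_{KL}(p\|h_n)\le\log(n+2)$, as shown in the proof of Lemma~\ref{lem:dbar}.}
For example, the uniform distribution is at distance at least $1/4-o(1)$ from
$h_n$, because it activates half of the units on average while $h_n$ activates
about a quarter.

\section{Learned renormalisation transformations}
\label{sec:res}

\subsection{Fair bits}

We begin with the features of~\cite{source}, for which the problem can be solved
exactly. Let $\alpha_t$ be the error probability of the best guess of $Z_t$ from
$S_t$.

\begin{theorem}
\label{th:bits}
Let the features be independent fair bits and let $n\ge1$. Every network of
width $n$ and infinite depth satisfies $\limsup_t\alpha_t\ge1/(n+2)$. The bound
is attained, and every network that attains it satisfies $p_t\to h_n$.
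\end{theorem}

\begin{proof}
Let $F_t(r)$ be the total probability of the $r$ most probable states of $S_t$,
interpolated linearly between integers. It is a concave function. Define $G_t$
in the same way for $Z_t$, and $F^*$ for $h_n$. Any $r$ states are decoded into
at most $r$ inputs, so for integers $r$
\begin{equation}
\label{eq:lorenz}
F_t(r)\le G_t(r)+\alpha_t .
\end{equation}
For fair bits $G_t(r)=F_{t-1}(r/2)$. In terms of ranks, $h_n(1)=2/(n+2)$ and
$h_n(r)=\frac12h_n(\lceil r/2\rceil)$ for $r\ge2$. Hence
\[
F^*(r)=F^*(r/2)+\frac1{n+2},\qquad r=1,\dots,2^n .
\]
Put $\alpha=\limsup_t\alpha_t$. We claim that
$\limsup_tF_t(r)\le(n+2)\alpha F^*(r)$. For $r=1$ this follows from
$F_t(1)\le F_{t-1}(1)/2+\alpha_t$. For $r\ge2$ it follows
from~(\ref{eq:lorenz}) by induction, because $\lceil r/2\rceil<r$. Taking
$r=2^n$ gives $\alpha\ge1/(n+2)$.

Suppose that equality holds. Then $\limsup_tF_t\le F^*$.
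Iterating~(\ref{eq:lorenz}) also gives
\[
1=F_{t+n-k}(2^n)\le F_t(2^k)+\alpha_{t+1}+\dots+\alpha_{t+n-k},
\]
so $\liminf_tF_t(2^k)\ge(k+2)/(n+2)=F^*(2^k)$ for $0\le k\le n$. Since $F_t$ is
concave and $F^*$ is linear between powers of two, $F_t\to F^*$. This means that
$p_t\to h_n$.

Finally, consider the layer
\begin{equation}
\label{eq:overflow}
(\bs,x)\mapsto(1-s_n)\,(x,s_1,\dots,s_{n-1}).
\end{equation}
Each output $\bs'\ne\bzero$ comes from one input, whose state has level
$m_{\bs'}-1$. The layer therefore preserves $h_n$. Undoing the shift
reconstructs the input unless $s_n=1$, which has probability $1/(n+2)$.
\end{proof}

The optimal layer~(\ref{eq:overflow}) consists of ordinary threshold units. It
contains the index shift and the return to the featureless state that are
postulated in~\cite{source}. The difference is that the return occurs when the
layer is full, whereas in~\cite{source} it occurs at random.

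\subsection{Arbitrary data}

From now on the data and the loss are fixed and $n\to\infty$. We call a sequence
of networks \emph{efficient} if
\[
\sup_t\Lambda_t\le\sigma+o(1).
\]
For the error probability, this means that every layer errs with probability at
most $(\sigma+o(1))/n$. Part (a) of the next theorem shows that this is the best
possible. Part (b) is our main result.

\begin{theorem}
\label{th:main}
\textup{(a)} If $T/n\to\infty$, every sequence of networks satisfies
$\sup_t\Lambda_t\ge\sigma-o(1)$. Efficient stationary networks exist.

\textup{(b)} Let the data be ergodic. Take any efficient sequence of networks,
and any layers $t=t(n)$ with $t/n\to\infty$ and $(T-t)/n\to\infty$. Then
\begin{equation}
\label{eq:limit}
E_t/n\to\Unif[0,1]\ \text{ in distribution},\qquad H_t/n\to\tfrac12,\qquad
\bar d(p_t,h_n)\to0 .
\end{equation}
\end{theorem}

Nothing is assumed about how the network was trained, and no mixing condition is
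placed on the data.

The idea of the proof is the following. Each feature raises the coding cost by
$\sigma$ bits on average, and a network of bounded width must discard as much.
By~(\ref{eq:loss}) the cheapest way to do this is to discard $n$ bits at once,
which is possible only when the coding cost falls from about $n$ to about $0$.
Near-optimality excludes, to leading order, every other way of gaining or losing
information (Lemma~\ref{lem:one}). The coding cost of a data point therefore
climbs at speed $\sigma$ and jumps back with probability at most about
$\sigma/n$ per layer. A point with $E_t\le xn$ must have jumped within the last
$xn/\sigma$ layers, which has probability at most about $x$. A point with
$E_t>xn$ must jump within the next $(1-x)n/\sigma$ layers, which has probability
at most about $1-x$. The two bounds add up to one, so both are tight. The proof
is in Appendices~\ref{app:one}--\ref{app:main}.

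\subsection{Fixed points and Zipf's law}

At a fixed point we can drop ergodicity and determine the probabilities of
individual states. We call the data \emph{non-arithmetic} if, for almost every
past and every $a>0$,
\begin{equation}
\label{eq:renewal}
\lim_{u\to\infty}\ \sum_{j\ge1}\Prob(u<I_j\le u+a\mid X_{\le0})=\frac av .
\end{equation}
This holds for independent features if two of the numbers $\log\Prob(X_0=x)$
have an irrational ratio. It holds for an irreducible Markov chain unless the
log-probabilities of all its cycles are integer multiples of one number. It also
holds for mixtures of such sources (Appendix~\ref{app:back}).

\begin{theorem}
\label{th:zipf}
Let $p$ be the representation of an efficient stationary network of width
$n\to\infty$. The data need not be ergodic.

\textup{(a)} The limits~\textup{(\ref{eq:limit})} hold. Moreover $p$ and $h_n$
agree on typical states up to a bounded factor:
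\[
\lim_{C\to\infty}\ \liminf_{n\to\infty}\
p\left\{\bs:\ C^{-1}\le p(\bs)/h_n(\bs)\le C\right\}=1 .
\]

\textup{(b)} If the data are non-arithmetic, then $\TV(p,z_n)\to0$. In
particular, the total variation distance between the laws of the level of detail
under $p$ and under $h_n$ tends to zero.
\end{theorem}

Part (b) fixes the normalisation of Zipf's law as well as its exponent. The
critical HFM is a staircase version of the same law. Indeed, write
$r=2^{m-1+y}$ with $0<y\le1$. Then $z_n/h_n=(1+o(1))2^{-y}/\ln2$, and $y$ is
asymptotically uniform under $z_n$. Hence
\[
D_{KL}(z_n\|h_n)\to-\tfrac12-\log\ln2\approx0.029\ \text{bits}
\]
for the whole layer. Theorem~\ref{th:bits} shows that arithmetic data can retain
the steps, so the hypothesis in (b) cannot be omitted.

\subsection{Layer-wise training}

Efficient networks need no global optimisation. Fix a tolerance $\alpha$ and
train the layers one after the other. At each step choose, among all layers with
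error probability at most $\alpha$, one with the smallest entropy $H_t$.

We use the following explicit minimiser~\cite{kpv}. Rank the inputs and let
$N_t$ be the least integer $r$ with $G_t(r)\ge1-\alpha$. Inputs of rank greater
than $N_t$ are \emph{merged}, that is, sent to the featureless state, which has
rank one. The input of rank $N_t$ is merged with the probability that makes the
total merged mass equal to $\alpha$. An input that is not merged is sent to the
state of the same rank. The output has $N_t$ states and
\begin{equation}
\label{eq:greedy}
F_t(r)=\min\{1,\,G_t(r)+\alpha\},\qquad r=1,2,\dots
\end{equation}
By~(\ref{eq:lorenz}), this output majorises that of every admissible layer. It
therefore minimises both the entropy and the number of states. Iterating this
step defines an RG in which the width is free to adjust.

\begin{theorem}
\label{th:greedy}
Let the data be ergodic and let $\alpha\to0$. There is a width
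$n=(1+o(1))\sigma/\alpha$ such that, for any initial representation of any
finite width:

\textup{(a)} $N_t\le2^n$ for all $t\ge2/\alpha$. These layers form an efficient
network, and the limits~\textup{(\ref{eq:limit})} hold whenever
$\alpha t\to\infty$.

\textup{(b)} If the features are independent, then for each small $\alpha$ the
representation $p_t$ converges, as $t\to\infty$, to a fixed point $p^*_\alpha$
that does not depend on the initial representation. If they are also
non-arithmetic, then $\TV(p_\alpha^*,z_n)\to0$.
\end{theorem}

\subsection{Significance of the results}

\paragraph*{Data-independence} The data and the loss function set the value of
the optimal loss, but they leave no trace in the limit~(\ref{eq:limit}). Take
two efficient stationary networks of equal width, trained with different losses
on unrelated non-arithmetic data. By Theorem~\ref{th:zipf}, matching their
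states by rank carries one representation onto the other, up to a vanishing
error in total variation.

\paragraph*{Maximal relevance and criticality} A flat distribution of coding
costs is what the principle of maximal relevance prescribes. Here it follows
from an objective that does not mention it. The RG of~\cite{source} has a line
of fixed points indexed by $g$. Optimal learning selects $g_c$, with no
parameter to tune.

\paragraph*{Depth and breadth are both needed} If the new features are constant,
identity layers have zero loss and preserve any initial representation.
Conversely, suppose that a single layer reads $k$ ergodic features at once, with
vanishing error and minimal width $n\sim\sigma k$. By the Shannon--McMillan
theorem and~(\ref{eq:lorenz}), any $2^{(1-\eta)n}$ of its states have vanishing
total probability, for each $\eta>0$. Hence $E/n\to1$ in probability
and~(\ref{eq:limit}) fails.

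\paragraph*{The range of exponents is sharp} The conclusion fails at
$\gamma=1$, where the loss is the cross-entropy $\Ex D_t$. By~(\ref{eq:ft})
below and Jensen's inequality, this loss is at least $\sigma$ in a stationary
network. For fair bits the value $\sigma=1$ is attained by the plain shift
$(\bs,x)\mapsto(x,s_1,\dots,s_{n-1})$, whose representation is uniform. Thus the
cross-entropy does not single out the HFM, while the loss $\Ex D_t^\gamma$ does
so for every $0<\gamma<1$.

The squared error between $q_t(\cdot|S_t)$ and the one-hot vector of $Z_t$ is
also covered. It is at least $\ell(D_t)=(1-2^{-D_t})^2$, and the networks of
Appendix~\ref{app:opt} incur at most one unit of it per reset. Its optimum is
therefore $(\sigma+o(1))/n$, and any network that attains this value is
efficient for $\ell$.

\section{Discussion}
\label{sec:end}

We have shown that a layered machine which keeps absorbing new features, and
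which reconstructs its inputs about as well as its width allows, has a universal
representation. The reason is a conservation law. Information enters at a steady
rate and is best discarded in the largest possible portions. The same flux of
probability then crosses every level of detail, so all levels are equally
occupied.

The theorems concern the loss on the data distribution, in an architecture that
receives one new feature per layer. They identify representations up to an
arbitrary relabelling of states, which is a larger gauge group than the flips
and permutations of units used in~\cite{source}. They do not describe gradient
training of the belief networks and auto-encoders studied there, and they do not
cover losses that are sums over individual units. They do make a prediction that
can be tested on any network of our form, however it is trained: as $\Lambda_t$
approaches the entropy rate of the data in all layers of a wide network, the
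coding cost in deep layers must become uniform on $[0,n]$.

\appendix

\section{Background}
\label{app:back}

\paragraph*{Entropy rates} By the ergodic theorem, $I_k/k\to v$ almost surely
and in $L^1$. The limit is shift invariant. It is also the limit of the backward
averages of $\xi_t$, so it is a function of $X_{\le0}$. Since
$\Ex[\xi_1|X_{\le0}]\le\log|A|$, we have $v\le\log|A|$. We also use the standard
fact that $H[X_1,\dots,X_k]/k\to\sigma$. The coding cost $E$ of a distribution
on $N$ states satisfies
\begin{equation}
\label{eq:tail}
\Prob(E>\log N+u)\le2^{-u}.
\end{equation}

\paragraph*{Marton's inequality~\cite{marton}} Let $p'$ be a product measure on
$\{0,1\}^k$. Any $p$ can be coupled to $p'$ with expected Hamming distance at
most $\sqrt{kD/2}$, where $D$ is $D_{KL}(p\|p')$ in nats.

\paragraph*{Blackwell's renewal theorem~\cite{feller}} Consider a possibly
delayed renewal process whose increments have mean $\mu$ and are not
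concentrated on the multiples of one number. The expected number of renewals in
$(u,u+a]$ tends to $a/\mu$ as $u\to\infty$.

For an irreducible Markov chain, the values of $I_j$ at the visits to a state
$x$ form such a process, with $\mu=\sigma/\Prob(X_0=x)$, under the cycle
condition stated after~(\ref{eq:renewal}). Indeed, the cost of any cycle is the
difference between the costs of two cycles through $x$. Summing over $x$
gives~(\ref{eq:renewal}). In a mixture of such chains the past determines the
transition matrix, so~(\ref{eq:renewal}) holds again.

\section{Details of the proofs}

\subsection{What a near-optimal layer can do}
\label{app:one}

Let $\Delta_t=E_{t-1}+\xi_t-E_t$ be the information discarded by layer $t$. Put
$J_t=\mathbf 1\{\Delta_t>n/2\}$ and $R_t=\Delta_t-nJ_t$. Then
\begin{equation}
\label{eq:motion}
E_t=E_{t-1}+\xi_t-nJ_t-R_t,\qquad |R_t|=\dist(\Delta_t,\{0,n\}).
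\end{equation}
We say that there is a \emph{jump} at layer $t$ if $J_t=1$.

\begin{lemma}
\label{lem:one}
There are a sequence $\varepsilon_n\to0$ and constants $C_\eta$, depending only
on $\ell$ and $A$, with the following property. If $\Lambda_t\le\sigma+1$, then
\[
\delta_t:=\Lambda_t-\sigma+H_t-H_{t-1}+\varepsilon_n\ \ge\ 0,
\]
and for every $\eta>0$
\begin{equation}
\label{eq:one}
\Ex|R_t|\le\eta+C_\eta\delta_t,\qquad
n\,\Prob(J_t=1)\le\Lambda_t+\varepsilon_n+\Ex|R_t| .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $t$ where possible. All $o(1)$ terms depend only on $n$,
$\ell$ and $A$. We have
\[
2^{\Delta-D}=\frac{p_t(S_t)\,q_t(S_{t-1},X_t|S_t)}
{p_{t-1}(S_{t-1})\,\Prob(X_t|X_{<t})}.
\]
Given $X_{<t}$, the feature $X_t$ is independent of $S_{t-1}$. Averaging first
over $(X_t,S_t)$ and then over $S_{t-1}$ therefore cancels both denominators,
and
\begin{equation}
\label{eq:ft}
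\Ex\,2^{\Delta-D}\le\sum_{\bs,x,\bs'}f_t(\bs'|\bs,x)\,p_t(\bs')\,
q_t(\bs,x|\bs')\le1 .
\end{equation}
In the same way, $\Ex2^{\Delta}\le\Ex2^{E_{t-1}+\xi_t}\le2^n|A|$.

\emph{The surprise is close to $0$ or $n$.} Write $\tilde d=\min(d,n)$ and
$c=2^{1-\gamma}-1\in(0,1]$. Uniformly in $d\in[0,\infty]$,
\begin{equation}
\label{eq:concave}
\frac{n\ell(d)}{\ell(n)}\ge\tilde d+c\,\dist(\tilde d,\{0,n\})-o(1).
\end{equation}
For $d\ge n$ this follows from monotonicity. For $d_0\le d\le n$, put $x=d/n$.
The left side is at least $nx^\gamma$ by~(\ref{eq:loss}), and
$x^\gamma-x\ge c\min(x,1-x)$ by concavity. For fixed $\kappa>0$ and
$\kappa\le d\le d_0$, the left side tends to infinity uniformly, because
$\ell(n)=O(n^\gamma)$. For $d<\kappa$ the right side is at most $2\kappa$. Since
$\kappa$ is arbitrary, (\ref{eq:concave}) follows. With $\tilde D=\min(D,n)$ we
obtain
\begin{equation}
\label{eq:first}
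c\,\Ex\dist(\tilde D,\{0,n\})\le\Lambda-\Ex\tilde D+o(1).
\end{equation}

\emph{The discarded information is close to the surprise.} Let
$Y=\Delta-\tilde D$ and $B=\{D\ge n\}$. Then $\Prob(B)\le\Lambda/n=o(1)$, and
the two exponential bounds above give $\Ex[2^Y;B^c]\le1$ and
$\Ex[2^Y;B]\le|A|$. Since $Y_+\le\log(1+2^Y)$, Jensen's inequality gives
\[
\Ex[Y_+;B]\le\Prob(B)\log\bigl(1+|A|/\Prob(B)\bigr)=o(1).
\]
Let $\varphi(y)=(2^y-1)/\ln2-y\ge0$. Then
\[
\Ex[\varphi(Y);B^c]\le\frac{\Prob(B)}{\ln2}-\Ex[Y;B^c],\qquad
\Ex[|Y|;B]=2\Ex[Y_+;B]-\Ex[Y;B].
\]
Adding these two relations to~(\ref{eq:first}) gives, for some
$\varepsilon_n\to0$,
\[
c\,\Ex\dist(\tilde D,\{0,n\})+\Ex[\varphi(Y);B^c]+\Ex[|Y|;B]
\le\Lambda-\Ex\Delta+\varepsilon_n .
\]
The right side equals $\delta_t$, because $\Ex\Delta=H_{t-1}+\sigma-H_t$. Thus
$\delta_t\ge0$. The function $\varphi$ is convex and vanishes only at $0$, so
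$|y|\le\eta+C'_\eta\varphi(y)$ for all $y$. The first bound in~(\ref{eq:one})
now follows from $|R|\le\dist(\tilde D,\{0,n\})+|Y|$. The second follows from
$n\Prob(J=1)=\Ex\Delta-\Ex R$ and $\delta_t\ge0$.
\end{proof}

\subsection{From coding costs to features}

\begin{lemma}
\label{lem:dbar}
Let $p$ be ranked distributions on $\{0,1\}^n$, with coding cost $E$ and entropy
$H$. If $E/n\to\Unif[0,1]$ in distribution, then $H/n\to1/2$ and
$\bar d(p,h_n)\to0$.
\end{lemma}

\begin{proof}
By~(\ref{eq:tail}), $E/n$ is uniformly integrable, so $H/n\to1/2$. The state of
rank $r$ has probability at most $1/r$, so its level satisfies $m\le E+1$. Also
\[
0\le D_{KL}(p\|h_n)=\log(n+2)-\Ex[E+1-m].
\]
Hence $D_{KL}(p\|h_n)$ and $\Ex|E+1-m|$ are both at most $\log(n+2)$. In
particular $m/n\to\Unif[0,1]$ in distribution.

Let $p'$ have the same law of $m$ as $p$ and be uniform within each level. Given
$m=k\geq1$, both $p'$ and $h_n$ make $s_1,\dots,s_{k-1}$ independent fair bits.
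Apply Marton's inequality in each level. The chain rule for $D_{KL}$ and
Jensen's inequality then give $\bar d(p,p')\le\sqrt{\ln(n+2)/(2n)}$.

Next draw samples of $p'$ and $h_n$ from one shared sequence of fair bits. If
their levels are $k$ and $k'$, they differ in at most $|k-k'|+1$ units. The
levels can be coupled with $\Ex|k-k'|=o(n)$, because $k/n$ and $k'/n$ are
bounded and have the same limiting law. So $\bar d(p',h_n)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}
\label{app:opt}

For the lower bound we may assume that $\sup_t\Lambda_t\le\sigma+1$. Summing
$\delta_t\ge0$ over the layers and using $0\le H_t\le n$ gives
$\sup_t\Lambda_t\ge\sigma-n/T-\varepsilon_n$.

For the construction, fix $k$ and a binary prefix code for the blocks of $k$
features that have positive probability. Choose it with non-empty codewords and
mean length $L_k\le H[X_1,\dots,X_k]+1$. A state is a pair $(w,y)$. Here $w$ is
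a concatenation of codewords of total length at most
$n'=n-1-\lceil\log(k|A|^k)\rceil$, and $y$ is a string of fewer than $k$
features. There are at most $2^n$ states.

A layer appends its feature to $y$. When $y$ reaches length $k$, it is emptied
and its codeword is appended to $w$. If $w$ would become longer than $n'$, the
state is reset to the empty pair. The empty pair is entered only by a reset, and
every other state determines the input that produced it. Each reset is preceded
by the production of more than $n'$ new code bits. Starting from the empty pair,
the expected number of resets in $M$ steps is therefore at most $ML_k/(kn')$.

To make the network stationary, start it from the empty pair at a time chosen
uniformly from $\{-M,\dots,-1\}$. The probabilities $\Prob(S_0=\bs|X_{\le0})$
are bounded functions of the past, so they have a joint weak limit point in
$L^2$ as $M\to\infty$. One step of the network, followed by the time shift, acts
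on these functions by a bounded linear map and changes each by at most $1/M$.
The limit is therefore a stationary initial condition, with reset probability
at most $L_k/(kn')$.

Let the decoder be uniform at the empty pair and exact elsewhere.
By~(\ref{eq:loss}),
\[
\Lambda_t\le\frac{n}{n'}\,\frac{\ell(n+\log|A|)}{\ell(n)}\,\frac{L_k}{k}
\ \longrightarrow\ \frac{L_k}k .
\]
Letting $k$ grow slowly enough with $n$ gives an efficient sequence. \qed

\subsection{Proof of Theorem~\ref{th:main}(b)}
\label{app:main}

By efficiency and Lemma~\ref{lem:one}, there is a positive sequence
$\varepsilon_n'\to0$ such that, in all layers,
\begin{equation}
\label{eq:telescope}
0\le\delta_j\le H_j-H_{j-1}+\varepsilon_n' .
\end{equation}
Let $w=\lceil n/\sigma\rceil$. Call a sequence of layers $t$ \emph{quiet} if
$w<t\le T-w$ and $\sum_{|j-t|\le w}\delta_j=o(n)$.

\emph{Quiet layers satisfy~\textup{(\ref{eq:limit})}.} Since $\eta$ is arbitrary
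in~(\ref{eq:one}), we have $\sum_{|j-t|\le w}\Ex|R_j|=o(n)$. By the second bound
in~(\ref{eq:one}), any $k$ layers of this window contain a jump with probability
at most $k\sigma/n+o(1)$.

Fix $0<x<x'<1$ and let $k=\lfloor x'n/\sigma\rfloor$. If there is no jump in
layers $t-k+1,\dots,t$, then~(\ref{eq:motion}) and $E_{t-k}\ge0$ give
\[
\frac{E_t}n\ge\frac1n\sum_{j=t-k+1}^t(\xi_j-R_j).
\]
By stationarity and ergodicity of the data, the right side tends to $x'$ in
probability. Hence $\Prob(E_t\le xn)\le x'+o(1)$.

Now fix $0<x'<x<1$ and let $k=\lfloor(1-x')n/\sigma\rfloor$. If $E_t>xn$ and
there is no jump in layers $t+1,\dots,t+k$, then
\[
\frac{E_{t+k}}n>x+\frac1n\sum_{j=t+1}^{t+k}(\xi_j-R_j).
\]
The right side tends in probability to $1+x-x'>1$. By~(\ref{eq:tail}) this event
has probability $o(1)$. Hence $\Prob(E_t>xn)\le1-x'+o(1)$.

Letting $x'\to x$ in both bounds gives $\Prob(E_t\le xn)\to x$.
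Lemma~\ref{lem:dbar} gives the other two limits.

\emph{All deep layers are quiet.} Choose $M\to\infty$ so slowly that
$M\varepsilon'_n\to0$ and $(M+1)(2w+1)\le\min(t,T-t)$. Consider the $M$
consecutive blocks of $2w+1$ layers that end just before layer $t-w$.
By~(\ref{eq:telescope}), the sum of $\delta_j$ over all of them is at most
$n+M(2w+1)\varepsilon_n'$. In one block the sum is therefore $o(n)$, and its
centre $t_-$ is quiet. In the same way we find a quiet layer $t_+>t+w$ with
$t_+-t_-=O(Mn)$. By the first part, $H_{t_\pm}=n/2+o(n)$.
Using~(\ref{eq:telescope}) again,
\[
\sum_{|j-t|\le w}\delta_j\le H_{t_+}-H_{t_-}+O(Mn)\,\varepsilon_n'=o(n).
\]
So $t$ is quiet. \qed

\subsection{Proof of Theorem~\ref{th:zipf}}

In a stationary network $H_t=H_{t-1}$, so efficiency gives $\delta_t\to0$. By
Lemma~\ref{lem:one},
\begin{equation}
\label{eq:small}
\Ex|R_t|\to0,\qquad\Prob(J_t=1)\to0,
\end{equation}
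and neither quantity depends on $t$.

\emph{Step 1: a smoothed coding cost is uniform in total variation.} Let $U$ be
uniform on $[0,1]$ and independent of everything else, and put $W_K=E_0+UKv$. We
show that
\begin{equation}
\label{eq:smooth}
\lim_{K\to\infty}\ \limsup_{n\to\infty}\
\TV\bigl(\operatorname{law}(W_K),\Unif[0,n]\bigr)=0 .
\end{equation}
Let $\psi$ be measurable and $n$-periodic, with $|\psi|\le1$ and mean
$\bar\psi$. The function $\Psi(x)=\int_0^x(\psi-\bar\psi)$ is $n$-periodic and
$2$-Lipschitz. The jumps in~(\ref{eq:motion}) do not affect it, so
\[
|\Psi(E_K)-\Psi(E_0+Kv)|\le2|I_K-Kv|+2\sum_{j=1}^K|R_j| .
\]
Fix $\theta>0$, multiply by $\mathbf 1\{v>\theta\}/(Kv)$ and take expectations.
The pairs $(E_K,v)$ and $(E_0,v)$ have the same law. Moreover
$[\Psi(E_0+Kv)-\Psi(E_0)]/(Kv)$ is the average of $\psi(W_K)-\bar\psi$ over $U$.
Therefore
\[
|\Ex\psi(W_K)-\bar\psi|\le2\Prob(v\le\theta)
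+\frac2\theta\bigl(\Ex|I_K/K-v|+\Ex|R_1|\bigr).
\]
Let $n\to\infty$, then $K\to\infty$, then $\theta\to0$. This
proves~(\ref{eq:smooth}) for $W_K$ modulo $n$. If $W_K\ge n$, then either
$E_0>n+\sqrt n$, or $W_K$ modulo $n$ is at most $\sqrt n+K\log|A|$. Both events
have vanishing probability in the same limit, which proves~(\ref{eq:smooth}).

Since $|W_K-E_0|\le K\log|A|$, it follows that $E_0/n\to\Unif[0,1]$.
Lemma~\ref{lem:dbar} then gives~(\ref{eq:limit}).

\emph{Step 2: ranks.} Divide $[0,\infty)$ into cells $[ja,(j+1)a)$. Let $\mu_j$
be the probability that $E_0$ lies in cell $j$, with $\mu_j=0$ for $j<0$. At
most $\mu_j2^{(j+1)a}$ states have their coding cost in cell $j$. A state of
rank $r$ whose coding cost lies in cell $j$ therefore satisfies
\begin{equation}
\label{eq:rank}
r\,p(r)\le\rho_j:=\sum_{i\ge0}2^{(1-i)a}\mu_{j-i}.
\end{equation}
Take $a=1$. Then $\sum_j\rho_j=4$, so at most $4n/C$ cells have $\rho_j>C/n$. If
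$E_0$ lies in one of them, then $W_K$ lies in a fixed set of length at most
$4n(1+K\log|A|)/C$. By~(\ref{eq:smooth}), this event has arbitrarily small
probability for large $n$, if we choose first $K$ and then $C$ large. Outside it
we have $p(r)\le C/(nr)\le3C\,h_n(r)$, because $h_n(r)\ge1/((n+2)r)$. On the
other hand, the states with $p<h_n/C$ have total probability at most $1/C$. This
proves (a).

\emph{Step 3: removing the smoothing.} Assume~(\ref{eq:renewal}). For two
probability measures on $\mathbb R$, let $\beta$ be the supremum of the
difference of their integrals over all $1$-Lipschitz $\psi$ with $|\psi|\le1$.
Put $\pi_K=\frac1K\sum_{j=1}^K\Prob(I_j\in\cdot\,|X_{\le0})$. We claim that
\begin{equation}
\label{eq:pi}
\beta(\pi_K,\Unif[0,Kv])\to0\quad\text{almost surely as }K\to\infty .
\end{equation}
Fix $a>0$, $\theta\in(0,1)$ and a typical past. By~(\ref{eq:renewal}) there is
$u_0$ such that each interval $(u,u+a]$ with $u\ge u_0$ has $\pi_K$-mass at most
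$(1+\theta)a/(Kv)$. Since $I_j/j\to v$, the interval $(u_0+a,(1+\theta)Kv]$ has
$\pi_K$-mass $1-o(1)$. The total excess of $\pi_K$ over $\Unif[0,Kv]$ on the
intervals $(ja,(j+1)a]$ is thus at most $3\theta+o(1)$. So the distance
in~(\ref{eq:pi}) is at most $a+6\theta+o(1)$, which proves the claim.

For fixed $K$, stationarity, (\ref{eq:motion}) and~(\ref{eq:small}) give
\[
\Ex\psi(E_0)=\frac1K\sum_{j=1}^K\Ex\psi(E_j)
=\frac1K\sum_{j=1}^K\Ex\psi(E_0+I_j)+o(1),
\]
uniformly over the functions $\psi$ in the definition of $\beta$. Given
$X_{\le0}$, the sequence $(I_j)$ is independent of $E_0$. The last average
therefore differs from $\Ex\psi(W_K)$ by at most $\Ex\beta(\pi_K,\Unif[0,Kv])$.
This bound does not depend on $n$, and it tends to zero by~(\ref{eq:pi}) and
dominated convergence. Together with~(\ref{eq:smooth}), this gives
\begin{equation}
\label{eq:flat}
\beta\bigl(\operatorname{law}(E_0),\Unif[0,n]\bigr)\to0 .
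\end{equation}

\emph{Step 4: Zipf's law.} Fix $a>0$ and let $\bar\mu_j\le a/n$ be the mass of
cell $j$ under $\Unif[0,n]$. Let $B$ be any union of cells and let $0<\eta<a$.
Testing~(\ref{eq:flat}) with a multiple of $(1-\dist(x,B)/\eta)_+$ shows that
$\Prob(E_0\in B)$ exceeds the uniform measure of $B$ by at most $2\eta/a+o(1)$,
uniformly in $B$. Hence $\sum_j|\mu_j-\bar\mu_j|\to0$. By the definition of
$\rho_j$,
\[
\sum_j\Bigl(\rho_j-\frac{c_a}n\Bigr)_+\to0,\qquad c_a=\frac{a2^a}{1-2^{-a}}.
\]
So only $o(n)$ cells have $\rho_j>(c_a+a)/n$, and their total probability is
$o(1)$. By~(\ref{eq:rank}), with probability tending to one,
\[
p(r)/z_n(r)\le(c_a+a)\ln2+o(1).
\]
The constant tends to $1$ as $a\to0$. Since
$\TV(p,z_n)=\Ex_p\,(1-z_n/p)_+$, we get $\TV(p,z_n)\to0$. Finally, $z_n$ gives
level $k$ the mass $(\ln2+O(2^{-k}))/(n\ln2+O(1))$. This proves the statement
about the level of detail. \qed

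\subsection{Proof of Theorem~\ref{th:greedy}}

(a) Fix $\theta\in(0,1/4)$. Choose $k$ such that
$\zeta_j=-\log\Prob(X_j|X_{j-k},\dots,X_{j-1})$ has mean
$\sigma'\le\sigma+\theta$. There is a constant $b$ with $0\le\zeta_j\le b$
almost surely. Write $\zeta(i,j)=\zeta_{i+1}+\dots+\zeta_j$, and let $\hat E_j$
be the coding cost of the input $Z_j$. Put
\[
L=\lceil(1+2\theta)/\alpha\rceil,\qquad\tau=\lfloor\theta/\alpha\rfloor,
\qquad u=\sqrt L .
\]
Fix $t\ge2/\alpha$. We work in the window of layers $t_0=t-L,\dots,t$, with
$\alpha$ small. All estimates are uniform in $t$ and in the initial
representation.

\emph{A bound on the growth of coding costs.} Let $i<j$. Let $Q$ be the
distribution on strings of length $j-i$ that draws the first $\min(k,j-i)$
letters uniformly and the others from the conditional probabilities of order
$k$. Then $Q(X_{i+1},\dots,X_j)\ge|A|^{-k}2^{-\zeta(i,j)}$.

If no merging occurs strictly between layers $i$ and $j$, then $Z_j$ is a fixed
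function of $(S_i,X_{i+1},\dots,X_j)$. Let $\tilde p$ be the image of
$p_i\otimes Q$ under this function, wherever it is defined. Its total mass is at
most one, so $\Ex[\tilde p(Z_j)2^{\hat E_j}]\le1$. In the absence of merging we
have $\tilde p(Z_j)\ge|A|^{-k}2^{-E_i-\zeta(i,j)}$. By Markov's inequality, the
probability that there is no such merging and that
$\hat E_j>E_i+\zeta(i,j)+u$ is at most $|A|^k2^{-u}$.

By~(\ref{eq:tail}), we also have $\Prob(E_i>\log N_i+u)\le2^{-u}$. Let
$\mathcal G$ be the event that none of these exceptions occurs in the window.
Then $\Prob(\mathcal G^c)=O(L^22^{-u})$.

A merging at layer $i$ gives $E_i\le\log(1/\alpha)\le u$. A merging at layer $j$
requires $\hat E_j\ge\log N_j$, since the input has rank at least $N_j$.
Consider the last merging before $j$, if there is one, and recall that
$\zeta\ge0$. We find that on $\mathcal G$, whenever a merging occurs at $j$,
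\begin{align}
\log N_j&\le\log N_i+\zeta(i,j)+2u&&\text{for every $i<j$ in the window},
\label{eq:g1}\\
\log N_j&\le\zeta(i,j)+2u&&\text{if a merging also occurs at $i$}.
\label{eq:g2}
\end{align}
Let $\mathcal Y$ be the event that $\zeta(i,j)+2u\le\sigma'(j-i)+\theta L$ for
all $i<j$ in the window. By the ergodic theorem, $\Prob(\mathcal Y)\to1$.

\emph{Counting mergings.} Let $\mathcal T$ be a set of layers in $(t_0,t]$, all
with $\log N_j\ge\theta L$. Let $M$ be the number of mergings in $\mathcal T$,
so that $\Ex M=\alpha|\mathcal T|$. On $\mathcal G$ these mergings are at least
$\theta L/(2b)$ layers apart by~(\ref{eq:g2}), so $M\le2b/\theta+1$. Outside
$\mathcal G$ we have $M\le L$. Therefore
\begin{equation}
\label{eq:count}
\alpha|\mathcal T|=\Ex[M;\mathcal G\cap\mathcal Y]+o(1).
\end{equation}

Suppose that $\log N_j>\sigma'(j-t_0)+\theta L$ for all $j$ in
$\mathcal T=(t_0,t-\tau]$. Then~(\ref{eq:g2}) gives $M\le1$ on
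$\mathcal G\cap\mathcal Y$. This contradicts~(\ref{eq:count}), because
$\alpha|\mathcal T|\ge1+\theta$. So some $i\in(t_0,t-\tau]$ satisfies
$\log N_i\le\sigma'(i-t_0)+\theta L$.

Suppose next that $\log N_j>(\sigma'+2\theta)L$ for all $j$ in
$\mathcal T=(t-\tau,t]$. Then~(\ref{eq:g1}), applied with this $i$, gives $M=0$
on $\mathcal G\cap\mathcal Y$. This again contradicts~(\ref{eq:count}), because
$\alpha\tau\to\theta$. So some $j\in(t-\tau,t]$ has
$\log N_j\le(\sigma'+2\theta)L$. The number of states grows by a factor of at
most $|A|$ per layer, and hence
\[
\alpha\log N_t\le(\sigma+3\theta)(1+2\theta)+\theta\log|A|+o(1).
\]
Since $\theta$ is arbitrary, there is $n=(1+o(1))\sigma/\alpha$ with
$N_t\le2^n$ for all $t\ge2/\alpha$. For the error probability these layers have
$\Lambda_t\le n\alpha=\sigma+o(1)$, so Theorem~\ref{th:main}(b) applies.

(b) Let $\nu$ be the law of a feature and $\nu_*=\max_x\nu(x)<1$. For
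independent features, Eq.~(\ref{eq:greedy}) reads
\[
F_t(r)=\min\Bigl\{1,\ \alpha+\max_{\sum_xr_x=r}\ \sum_x\nu(x)F_{t-1}(r_x)\Bigr\},
\]
where the $r_x$ are non-negative integers. The maximum equals
$\max\{\nu_*F_{t-1}(r),c_t\}$, where $c_t$ is a fixed continuous function of
$F_{t-1}(1),\dots,F_{t-1}(r-1)$, and $c_t=0$ for $r=1$.

Suppose inductively that $c_t$ has a limit that does not depend on the initial
representation. The recursion for $F_t(r)$ is then a contraction with factor
$\nu_*$, up to an error that tends to zero. So $F_t(r)$ also has such a limit.
By (a) the number of states stays bounded. Hence $p_t$ converges to a
distribution $p_\alpha^*$, which is a fixed point by continuity.

Repeating the corresponding layer makes $(S_t,X_t)$ a Markov chain. It has a
two-sided stationary version in which $S_t$ has law $p^*_\alpha$. This is an
efficient stationary network of width $n$, and Theorem~\ref{th:zipf}(b) applies.
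\qed

\end{document}
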